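# Nonlinear Stability of Complex Droop Control with Dynamic Loads: An Exact Criterion for Well-Connected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known global stability guarantees for complex droop control, also called dispatchable virtual oscillator control (dVOC), assume linear loads. We treat first-order loads whose bounded admittance rises when their voltage falls. Examples are induction motors and constant-power or constant-current loads with a lag and a low-voltage limit. The network is static and lossy, and the setpoints need not be consistent with it. We assume a sector condition on the load admittances and sufficient connectivity. The latter is expressed either by explicit inequalities, or by a non-explicit threshold on the line admittances together with a lower bound on motor inertia. Under these assumptions, every trajectory collapses or enters a set on which the coupled angle, amplitude, and load dynamics preserve a partial order. Almost every trajectory collapses or converges to a synchronous steady state. Apart from one marginal case, the system is almost globally asymptotically stable if and only if the zero-voltage state is unstable and the synchronous steady state is unique. This criterion does not involve the load time constants. A counterexample shows that the sector condition cannot be dropped.

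## I. Introduction

Grid-forming converters must restore the voltage of an islanded system after large disturbances. Loads often oppose this recovery. Regulated electronic loads and motors draw more current when the voltage drops, which can create several operating points and lead to voltage collapse [7].

Complex droop control comes with global guarantees. Almost global stability was proved for consistent setpoints in [2]–[4], and for a class of drooped steady states by He, Häberle, Subotić, and Dörfler [1]. Grid-connected converters were treated in [5], [6]. In all these results, the converters feed a linear circuit. A footnote in [1] identifies constant-power, constant-current, and dynamic loads as a gap in the nonlinear theory, especially when voltage dynamics are present.

Rigorous results for such loads mostly concern voltage amplitudes alone. Local stability of quadratic droop control with nonlinear and dynamic loads was established in [8] under the decoupling approximation. Order preservation has been used for tap changers [9], for models with constant-power loads [10], and for the voltage subsystem of grids with converters [11]. It does not extend directly to a lossy ac network, where the couplings between angles and amplitudes have both signs.

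We construct a cone in complex-angle coordinates that overcomes this obstacle. For static, sufficiently connected networks, and first-order loads satisfying a sector condition, we obtain three results.

1. Almost every trajectory converges to a synchronous steady state or collapses, however many steady states there are.
2. Outside one marginal case, almost global stability is equivalent to a static property: the zero-voltage state is unstable and the steady state is unique.
3. Exponential stability of a steady state does not depend on the admissible load time constants, and a next-highest unstable steady state bounds a region of recovery.

To our knowledge, these are the first global results for complex droop networks with such loads. They do not use the voltage-setpoint constraint of [1, Condition 2].

Generic convergence of strongly monotone flows is due to Hirsch [12] and Poláčik [13]. We give a direct proof for our noncompact setting, based on the Birkhoff–Hopf contraction argument [14]. The use of invariant cones for the linearization follows [15], and our cone is inspired by complex Perron–Frobenius theory [16]. The stiff-network case is related to singularly perturbed monotone systems [17]. The new ingredient is the order for the full ac dynamics, uniform in the load time constants.

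Section II states the problem, Section III solves it, and Section IV gives examples. The cone estimates are in the Appendix.

*Notation:* The imaginary unit is $j$, and $\mathbf 1$ is a vector of ones. For $\zeta\in\mathbb C^N$, let $\operatorname{diam}\zeta=\max_{k,l}|\zeta_k-\zeta_l|$. The closed sector $\{re^{j\theta}:r\ge0,\ |\theta|\le\psi\}$ is $\Sigma_\psi$. The right derivative is $D^+$, and $\circ$ is the entrywise product. Indices $k,l$ refer to converters and $n,i$ to loads.

## II. Modeling and Stability Problem Statement

### A. Loads and Power Network

Load $n\in\{1,\dots,M\}$ has a state $x_n\in[0,1]$, an admittance $y_n(x_n)\in\mathbb C$, and a terminal voltage $u_n\in\mathbb C$. It obeys

$$\tau_n\dot x_n=h_n(x_n,|u_n|^2),\qquad \tau_n>0. \tag{1}$$

Throughout, $y_n$ and $h_n$ are $C^2$ on neighborhoods of their domains, and

$$\begin{aligned}
&\partial_rh_n(x,r)<0 &&(0<x<1,\ r>0),\\
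&h_n(0,r)>0>h_n(1,r) &&(r>0),\\
&h_n(x,0)>0 &&(0\le x<1).
\end{aligned}\tag{2}$$

The box $X=[0,1]^M$ is then forward invariant. Two standard load types [7] fit this description.

- *Recovery loads.* Let $y=y_Z+y_Px$ and $h=G(r)-x$, where $G(0)=1$, $G>0$, and $G'<0$. Above an arbitrarily low voltage threshold, $G(r)$ can be proportional to $1/r$ (constant power), to $1/\sqrt r$ (constant current), or to a mixture.
- *Induction motors.* Let $x$ be the slip at nominal frequency, and let the load torque be quadratic in speed. With $z(x)=r_r+x(r_s+jX_\sigma)$, take $y=y_m+x/z(x)$ and $h=T_0(1-x)^2-r\,r_rx/|z(x)|^2$.

The network is connected, balanced, reciprocal, and static. It has $N\ge2$ converter nodes, with voltages $v\in\mathbb C^N$ and output currents $i_o$. We assume that the interior block of the bus admittance matrix, loads included, is invertible for $x\in X$. Kron reduction gives

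$$i_o=Y(x)v,\qquad u=F(x)v.$$

Let $Z(x)$ contain the transfer impedances between load buses when the converter nodes are grounded. Differentiating the Schur complement gives

$$\partial_{x_n}Y_{kl}=y_n'F_{nk}F_{nl},\qquad \partial_{x_i}F_{nl}=-Z_{ni}\,y_i'F_{il}. \tag{3}$$

### B. dVOC and Complex Droop Control

In the frame rotating at nominal frequency, the controller of [1], with individual gains $\eta_k,\alpha_k>0$, is

$$\dot v_k=\eta_ke^{j\varphi}(\bar\varsigma_k^\star v_k-i_{o,k})+\eta_k\alpha_k\bigl(1-|v_k|^2/v_k^{\star2}\bigr)v_k .$$

Here $\bar\varsigma_k^\star\in\mathbb C$ and $v_k^\star>0$ are the normalized power setpoint and the voltage setpoint. With $d_k=\eta_k\alpha_k/v_k^{\star2}$, this becomes

$$\begin{aligned}
\dot v&=A(x)v-\operatorname{diag}(d_k|v_k|^2)\,v,\\
A(x)&=\operatorname{diag}(\eta_k)\bigl[e^{j\varphi}(\operatorname{diag}(\bar\varsigma_k^\star)-Y(x))+\operatorname{diag}(\alpha_k)\bigr].
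\end{aligned}\tag{4}$$

### C. Statement of the Nonlinear Stability Problem

A *synchronous steady state* is a solution $(e^{j\omega t}v^s,x^s)$ of (1), (4) with $v^s\neq0$, identified with the circle $\{(e^{j\theta}v^s,x^s):\theta\in\mathbb R\}$. The equations defining these states do not contain $\tau$.

A trajectory *collapses* if $v\to0$. By (2), it then converges to the *zero-voltage state* $(0,\mathbf 1)$. Let $\lambda_1$ be an eigenvalue of $A(\mathbf 1)$ with largest real part.

**Definition 1.** The system is *almost globally asymptotically stable* if one synchronous steady state is Lyapunov stable and attracts all initial states in $\mathbb C^N\times X$ outside a null set.

We ask where trajectories converge, and exactly when Definition 1 holds.

## III. Stability Analysis

### A. Conditions for Ordered Dynamics

Let $c(x)=A(x)\mathbf 1$, and let $L(x)=\operatorname{diag}(c)-A(x)$ be the complex Laplacian part of $-A$. We measure disagreement by either of the seminorms

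$$[\zeta]=\operatorname{diam}\zeta\quad(C=1),\qquad 
[\zeta]=\Bigl(\tfrac2N\sum_{k<l}|\zeta_k-\zeta_l|^2\Bigr)^{1/2}\quad(C=\sqrt{N-1}).$$

In both cases $\operatorname{diam}\zeta\le[\zeta]\le C\operatorname{diam}\zeta$. A *connectivity* is a number $\mu$ such that

$$[e^{-tL(x)}\zeta]\le e^{-\mu t}[\zeta]\qquad\text{for all } x\in X,\ t\ge0,\ \zeta\in\mathbb C^N .$$

For the second seminorm and equal gains $\eta_k=\eta$, one can take $\mu=\eta\min_x\lambda_2(x)$. Here $\lambda_2(x)$ is the least eigenvalue of $\operatorname{Re}L(x)/\eta$ on $\mathbf 1^\perp$, the algebraic connectivity used in [1].

Choose $\delta>0$, and choose $R_0>0$ with

$$d_kR_0^2>\operatorname{Re}A_{kk}(x)+\sum_{l\ne k}|A_{kl}(x)|\qquad\text{for all }k,\ x. \tag{5}$$

Put $R=e^\delta R_0$ and

$$\begin{aligned}
a&=R^2\max_kd_k, & \sigma&=\max_x\operatorname{diam}c(x)+R^2\operatorname{diam}d,\\
b_0&=\max_{k,x}\sum_{l\ne k}\operatorname{dist}(A_{kl},\mathbb R_{\ge0}), & b_1&=(e^\delta-1)\max_{k,x}\sum_{l\ne k}|A_{kl}| .
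\end{aligned}$$

**Condition 1 (explicit).** There are $\kappa\ge1$, $H\geq1$, and $\chi,\psi\ge0$ with the following properties. For all $x\in X$ and all indices, $y_n'\ne0$, $F_{nk}\ne0$, and

$$\begin{gathered}
|\arg(F_{nk}/F_{nl})|\le\chi-\delta,\qquad |\eta_kF_{nk}|\le He^{-\delta}|\eta_lF_{nl}|,\\
e^{j\varphi}y_n'F_{nk}F_{nl}\in\Sigma_\psi,\qquad Z_{ni}y_i'F_{il}/F_{nl}\in\Sigma_\psi .
\end{gathered}\tag{6}$$

Moreover,

$$\psi+\chi<\tfrac\pi2,\qquad C\bigl(H(1+\chi)-1\bigr)<\kappa\cos(\psi+\chi),\qquad\kappa\tan\chi<2, \tag{7}$$

$$\mu>a+Cb_1+C\sigma(2+1/\delta), \tag{8}$$

$$\mu>2a+\kappa(b_0+b_1)+2Cb_1+4C(\sigma+2\delta a). \tag{9}$$

Relations (6) and (7) say that every converter helps to feed every load, and that added load depresses the voltages. In (8) and (9), the connectivity must exceed the voltage gain $a$ by a margin that accounts for setpoint mismatch $\sigma$ and impedance-angle mismatch $b_0$.

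For identical converters, zero power setpoints, and an unloaded network with impedance angle $\varphi$, these two inequalities reduce to $\lambda_2>2\alpha$ as $\delta\to0$. The corresponding limit in [1] is $\lambda_2>\alpha$. Neither $h_n$ nor $\tau_n$ appears in Condition 1.

The second condition allows any topology, any load locations, non-uniform $r/\ell$ ratios, and any setpoints.

**Condition 2 (stiff network).** The line admittances are $s\,y_e$, where the $y_e$ are fixed and $\operatorname{Re}(e^{j\varphi}y_e)>0$. Every load satisfies

$$\operatorname{Re}\bigl(e^{j\varphi}y_n'(x_n)\bigr)>0\qquad(0\le x_n\le1). \tag{10}$$

For a fixed $\tau_0>0$, each load has either $\partial_xh_n<0$ everywhere or $\tau_n\ge\tau_0$. Finally, $s\ge s_0$, where $s_0$ is the threshold in Lemma 2.

The threshold depends on $\tau_0$ and the other fixed data, but not on $\tau$. Recovery loads may therefore be arbitrarily fast or slow. We call $\tau$ *admissible* if it is allowed by the condition in force.

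For $0<\varphi<\pi/2$, inequality (10) holds for every recovery load with unity or lagging power factor. It holds for a motor if $2\arctan\frac{X_\sigma}{r_r+r_s}<\varphi+\frac\pi2$.

Write $v_k=e^{\vartheta_k}$ and remove the common rotation. The state becomes

$$p=(\vartheta,-x)\in E:=(\mathbb C^N/j\mathbb R\mathbf 1)\times\mathbb R^M .$$

Let $f$ be the vector field on $E$ and $S_t$ its flow. Its equilibria represent synchronous steady states. Given a cone $K\subset E$, we write $p\preceq p'$ if $p'-p\in K$, and $p\ll p'$ if $p'-p\in\operatorname{int}K$.

**Proposition 1.** *Under Condition 1 or 2, there are a closed convex pointed cone $K$ and sets*

$$\mathcal D=\{p:[\vartheta]\le\delta,\ \|v\|\le R,\ x\in X\},\qquad \mathcal D_0=\mathcal D\cap\{\|v\|\le R_0\},$$

*independent of the admissible $\tau$, with the properties below. Here $R>R_0$, the seminorm $[\cdot]$ has kernel $\mathbb C\mathbf 1$, and $\|\cdot\|$ is the maximum norm or a weighted root mean square.*

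- **(P1)** *Both sets are convex and forward invariant, and $\operatorname{diam}\vartheta<\pi/2$ on $\mathcal D$. Every trajectory of (1), (4) is bounded. It either collapses or reaches a point of $\mathcal D_0$ with $[\vartheta]<\delta$. If $\operatorname{Re}\lambda_1>0$, each eigenvector for $\lambda_1$ has the form $e^\vartheta$ with $[\vartheta]<\delta$.*
- **(P2)** *$DS_t(p)$ maps $K\setminus\{0\}$ into $\operatorname{int}K$ for $p\in\mathcal D$ and $t>0$.*
- **(P3)** *If $p\preceq p'$ in $\mathcal D$, then $|v_k|\le|v_k'|$, $|u_n|\le|u_n'|$, and $x_n\ge x_n'$ for all $k,n$.*
- **(P4)** *$K$ contains every $(\zeta,\xi)$ with $\xi\ge0$ that is sufficiently close to $(\mathbf 1,0)$. The point $\hat p=(\mathbf 1\ln R,0)\in\mathcal D$ lies above all of $\mathcal D_0$.*

*Proof.* See Lemmas 1 and 2 in the Appendix. ∎

Integrating (P2) along a segment gives the comparison principle

$$p\preceq p',\ p\ne p'\quad\Longrightarrow\quad S_tp\ll S_tp'\qquad(p,p'\in\mathcal D,\ t>0). \tag{11}$$

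By (P1) and (2), all synchronous steady states lie in $\mathcal D_0\cap\operatorname{int}\mathcal D$.

Fix a Euclidean norm $|\cdot|$ on $E$. Since $K$ is pointed, there is a linear functional $\ell$ with $\ell\ge|\cdot|$ on $K$. Hence a bounded trajectory whose velocity eventually stays in $K$, or in $-K$, has finite length and converges. In particular, (P2) and (P3) give

$$p\in\mathcal D,\ f(p)\gg0\quad\Longrightarrow\quad S_tp\text{ increases to a steady state}\gg p. \tag{12}$$

### B. Convergence to Synchronous Steady States

**Theorem 1.** *Let Condition 1 or 2 hold.*

1. *Almost every trajectory converges to a synchronous steady state or collapses.*
2. *Either every trajectory collapses, or there is a greatest steady state $p^+=\lim_{t\to\infty}S_t\hat p$. In the latter case, the limit set of every non-collapsing trajectory lies below $p^+$.*

By (P3), $p^+$ has the highest steady-state voltage at every converter and every load simultaneously.

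*Proof. Step 1: a non-collapsing trajectory in $\mathcal D$ stays in a compact subset of $\mathcal D$.*

Suppose $v(t_\nu)\to0$ for some $t_\nu\to\infty$. Since $f$ is bounded on $\mathcal D$, we have $v\to0$ uniformly on $[t_\nu-T,t_\nu]$ for every fixed $T$. The solutions of $\tau_n\dot x_n=h_n(x_n,0)$ tend to $1$ uniformly in their initial values. Hence $x(t_\nu)\to\mathbf 1$.

By (2), $x(1)$ is interior to $X$, because $u_n\neq0$ on $\mathcal D$ (see the Appendix). Thus $p(1)-p(t_\nu)$ is a diverging positive multiple of $(\mathbf 1,0)$ plus a bounded vector, and its load component is eventually positive. By (P4), it lies in $K$ for some $t_\nu=1+T$ with $T>0$.

Then (11) and (P3) give $\|v(t+T)\|\le\|v(t)\|$ for all $t\ge1$. Together with uniform convergence on the windows of length $T$, this forces $v\to0$.

*Step 2: almost every remaining trajectory converges.*

Fix $z\in\operatorname{int}K$ and $\varepsilon>0$. Let $\mathcal G$ be the compact set of points whose forward orbits stay in $\mathcal D\cap\{\|v\|\ge\varepsilon\}$. For $p\in\mathcal G$, put

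$$z_t=DS_t(p)z,\qquad f_t=f(S_tp)=DS_t(p)f(p).$$

Let $I_t=[c_t^-,c_t^+]$ be the smallest interval with $c_t^-z_t\preceq f_t\preceq c_t^+z_t$. By (P2), these intervals are nested.

By (P2) and compactness, there is $\theta\in(0,1)$ such that every $T=DS_1(p')$ with $p'\in\mathcal G$ satisfies

$$Tz'\succeq\theta\,\frac{\ell(z')}{\ell(z'')}\,Tz''\qquad(z'\in K,\ z''\in K\setminus\{0\}).$$

Take $z''=z_t$. Take for $z'$ the two vectors $f_t-c_t^-z_t$ and $c_t^+z_t-f_t$, whose sum is $|I_t|z_t$. This gives $|I_{t+1}|\le(1-\theta)|I_t|$, so the intervals shrink to a point.

If that point is nonzero, $f_t$ eventually stays in $K$ or in $-K$, and the trajectory converges. If it is zero, then $-|I_t|z_t\preceq f_t\preceq|I_t|z_t$, and therefore

$$|f_t|\le3|I_t|\,\ell(z_t)\le\text{const}\cdot(1-\theta)^t\,\ell(z_t). \tag{13}$$

Now take a line parallel to $z$ that meets $\mathcal G$. Let $p_0$ and $p_1=p_0+\bar\lambda z$, with $\bar\lambda\geq0$, be the extreme points of the intersection. The segment between them lies in $\mathcal D$, and

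$$\int_0^{\bar\lambda}\ell\bigl(DS_t(p_0+\lambda z)z\bigr)\,d\lambda=\ell(S_tp_1-S_tp_0)$$

is bounded in $t$. The integrand is nonnegative. By Tonelli's theorem, the right side of (13) is integrable in $t$ for almost every point of the intersection. The trajectories of those points converge in either case. By Fubini's theorem, almost every point of $\mathcal G$ has a convergent trajectory.

Take the union over $\varepsilon=1,\frac12,\frac13,\dots$. By (P1) and Step 1, a trajectory that neither collapses nor converges lies, at some integer time, in a fixed null set. Flow maps are diffeomorphisms onto their images, so the corresponding initial states form a null set.

*Step 3: the greatest steady state.*

If some trajectory does not collapse, it enters $\mathcal D_0$. By (P4), (11), and (P3), $S_t\hat p$ does not collapse either. Its limit set $\Omega$ is therefore a nonempty compact invariant subset of $\mathcal D_0$.

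Every compact invariant set $\Omega'\subset\mathcal D_0$ satisfies $\Omega'=S_t\Omega'\preceq S_t\hat p$. So each of its points lies below each point of $\Omega$. Taking $\Omega'=\Omega$ shows that $\Omega$ is a single point $p^+$. The remaining claims follow by taking for $\Omega'$ a steady state or a limit set. ∎

### C. Conditions for Stability

We use two classical facts.

- If an equilibrium of a $C^2$ vector field has an eigenvalue with positive real part, the points converging to it form a null set. This follows from the center-stable manifold theorem [18].
- If a linear map sends $K\setminus\{0\}$ into $\operatorname{int}K$, its spectral radius is a simple eigenvalue with an eigenvector in $\operatorname{int}K$ [19].

A *black start* is a trajectory with $v(0)=\varepsilon\mathbf 1$ and $x(0)=\mathbf 1$, for sufficiently small $\varepsilon>0$. All motors then start from standstill, and all recovery loads start at their limit.

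**Theorem 2.** *Let Condition 1 or 2 hold. If $\operatorname{Re}\lambda_1<0$, the system is not almost globally asymptotically stable.*

*If $\operatorname{Re}\lambda_1>0$, the collapsing initial states form a null set, and there is a least steady state $p^-$. The black start converges to $p^-$, and the limit set of every non-collapsing trajectory lies between $p^-$ and $p^+$. Moreover, the following are equivalent:*

- *(a) the system is almost globally asymptotically stable;*
- *(b) there is exactly one synchronous steady state;*
- *(c) the black start converges to $p^+$.*

*In particular, (a) holds for all admissible $\tau$ or for none.*

*Proof.* Let $\operatorname{Re}\lambda_1<0$. A quadratic Lyapunov function for $A(\mathbf 1)$ decays along (4) when $v$ is small and all $x_n\ge1-\varepsilon$, for a small $\varepsilon>0$. By (2), these load constraints are preserved when $v$ is small enough. Thus a set of positive measure collapses.

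Let $\operatorname{Re}\lambda_1>0$. The Jacobian at $(0,\mathbf 1)$ is block diagonal with first block $A(\mathbf 1)$, so the collapsing set is null.

Let $\phi$ be an eigenvector for $\lambda_1$, and let $p_\varepsilon$ represent $v=\varepsilon\phi$, $x=\mathbf 1$. By (P1), $p_\varepsilon\in\mathcal D$ for small $\varepsilon$. As $\varepsilon\to0$, we have $f(p_\varepsilon)\to(\mathbf 1\operatorname{Re}\lambda_1,0)$ in $E$. The load component of $f(p_\varepsilon)$ is positive by (2). Hence (P4) gives $f(p_\varepsilon)\gg0$ on an interval $0<\varepsilon\le\varepsilon_0$. By (12), $S_tp_\varepsilon$ increases to a steady state.

Again by (P4), every point of $\mathcal D$ lies above $p_\varepsilon$ for small $\varepsilon$. For a steady state $p^s$, the set

$$\{\varepsilon\in(0,\varepsilon_0]:p_\varepsilon\preceq p^s\}$$

is thus nonempty, and it is closed in $(0,\varepsilon_0]$. It is also open there, since $p_\varepsilon\preceq p^s$ implies $p_\varepsilon\ll S_1p_\varepsilon\preceq p^s$. So it is the whole interval.

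It follows that every $S_tp_\varepsilon$ converges to a steady state lying below all steady states. This is $p^-$. By comparison, no trajectory in $\mathcal D$ collapses, and all their limit sets lie above $p^-$. The black start begins below $p^-$ by (P4), so it converges to $p^-$.

Both (b) and (c) now say that $p^-=p^+$. Points of $p^++\operatorname{int}K$ near $p^+$ converge to $p^+$, and points of $p^--\operatorname{int}K$ near $p^-$ converge to $p^-$. Both sets are open, so (a) implies $p^-=p^+$.

Conversely, let $p^-=p^+$. Every non-collapsing trajectory then converges to this point. For small $z\gg0$, the trajectories from $p^+\pm z$ enclose those from a neighborhood of $p^+$. This neighborhood therefore converges uniformly. Continuous dependence on finite time intervals gives Lyapunov stability. ∎

The order also describes systems with several operating points.

**Theorem 3.** *Let Condition 1 or 2 hold, and let $p^s$ be a steady state with Jacobian $J=Df(p^s)$.*

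1. *If $J$ is Hurwitz for one admissible $\tau$, it is Hurwitz for all admissible $\tau$.*
2. *Suppose that $J$ has an eigenvalue with positive real part, and that no steady state other than $p^s$ and $p^+$ lies above $p^s$. Then every $p\in\mathcal D\setminus\{p^s\}$ with $p\succeq p^s$ converges to $p^+$.*

*Proof.* By (P2), the spectral radius of $e^J$ is a simple eigenvalue with an eigenvector $z\gg0$. Since $J$ commutes with $e^J$, we have $Jz=\lambda z$, where $\lambda$ is the largest real part in the spectrum of $J$.

Changing $\tau$ multiplies the load rows of $J$ by positive numbers, which preserves invertibility. If $J$ is Hurwitz for one $\tau$, then $\lambda$ never vanishes on the connected set of admissible $\tau$. By continuity, it stays negative.

If $\lambda>0$, then $f(p^s+\varepsilon z)\gg0$ for small $\varepsilon>0$. By (12) and the hypothesis, the trajectory from this point converges to $p^+$. By (11), $S_1p\succeq p^s+\varepsilon z$ for some such $\varepsilon$. Comparison and Theorem 1 finish the proof. ∎

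## IV. Case Studies

### A. A Microgrid of Any Size

Consider any number of converters with ratings $w_k>0$, where $\sum_kw_k=1$. They feed a common bus through admittances $20w_ke^{-j\varphi}$, that is, through impedances of $0.05$ per unit. Take $\eta_k=1/w_k$, $\alpha_k=2w_k$, and $v_k^\star\in[0.98,1.02]$. Let the numbers $e^{j\varphi}\bar\varsigma_k^\star/w_k$ have real parts at most $0.5$ and mutual distances at most $0.5$.

Connect any number of loads satisfying (2) to the common bus. Assume that $0\ne e^{j\varphi}y_n'\in\Sigma_{\pi/3}$, and that $\tilde y=e^{j\varphi}\sum_ny_n$ satisfies $|\tilde y|\le2$ and $\operatorname{Re}\tilde y\ge0$.

With $\nu=20/(20+\tilde y)$, we have

$$F_{nk}=\nu w_k,\qquad L\zeta=20\nu\bigl(\zeta-(w^{\mathsf T}\zeta)\mathbf 1\bigr),\qquad 20\nu=20-\nu\tilde y .$$

Also $|\nu|\le1$ and $|\arg\nu|\le0.1$. Use the diameter seminorm and choose

$$\mu=18,\quad \delta=\chi=0.07,\quad H=e^\delta,\quad\kappa=1,\quad\psi=\tfrac\pi3+0.2,\quad R_0^2=1.31 .$$

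Then (5) and (6) hold, and $a\le3.14$, $\sigma\le0.75$, $b_0\le2$, $b_1\le1.46$. The right sides of (8) and (9) are below $16.9$ and $17.5$. The three inequalities in (7) also hold, the middle one because $0.15<0.25$. So Condition 1 is satisfied for all such loads and all time constants.

Both outcomes of Theorem 2 occur in this family. Take $\bar\varsigma_k^\star=0$, $v_k^\star=1$, and one recovery load with $\tilde y=2x$. Then $\lambda_1=2/11>0$. Since $\sigma=0$, inequality (16) below forces equal converter voltages in steady state. The steady states correspond to the solutions of

$$x=G(U(x)),\qquad U=\nu^2(1-\nu x),\qquad \nu=\frac{10}{10+x}.$$

For $G(r)=1/(1+r)$, the function $x(1+U)$ is strictly increasing, because $-U'\le1+0.2U$. The steady state is unique, so the system is almost globally asymptotically stable for every $\tau>0$.

For a constant-power load with $G(r)=0.2/r$ on $r\ge0.25$, the function $G(U(x))-x$ has signs $+,-,+,-$ at $x=0,\frac12,\frac34,1$. There are at least three steady states, and the black start ends at the one with the lowest voltage.

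### B. The Sector Condition Cannot Be Dropped

Take two converters with $\eta_k=\alpha_k=v_k^\star=1$, $\bar\varsigma_k^\star=0$, and $\varphi=\pi/2$, joined by a line of admittance $-js$. At each terminal, place two recovery loads with $G(r)=1/(1+r)$ and

$$y_1=10(1-j)x_1,\quad\tau_1=\tfrac19,\qquad y_2=10(1+j)x_2,\quad\tau_2=9 .$$

The capacitive load violates (10).

In steady state, $x_1=x_2$ at each terminal. Subtracting the two voltage equations shows that $v_1=v_2$ when $s$ is large. The unique steady state then has $|v_k|=1$, and $\operatorname{Re}\lambda_1=1$. Symmetric perturbations of the steady state satisfy the characteristic equation

$$\lambda+2=\frac5{1+\lambda/9}-\frac5{1+9\lambda}.$$

The left side is larger at $\lambda=0$ and smaller at $\lambda=1$, so there is a positive root. Hence, for all large $s$, almost every trajectory neither collapses nor converges to a steady state.

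## V. Conclusion

Under a sector condition and sufficient connectivity, complex droop networks with first-order dynamic loads preserve a partial order on a set that every non-collapsing trajectory enters. Almost global stability then reduces to one eigenvalue test and uniqueness of the steady state. The marginal case $\operatorname{Re}\lambda_1=0$ is not decided, and the connectivity conditions are only sufficient. Line dynamics, current limits, and instantaneous constant-power loads with unbounded admittance lie outside the model.

## Appendix

Let $(\zeta,\xi)$ be a variation of $(\vartheta,-x)$, and let $\rho_n$ be the resulting variation of $\ln|u_n|$. From (1), (3), and (4),

$$\begin{aligned}
\dot\zeta_k&=\sum_{l\ne k}A_{kl}\frac{v_l}{v_k}(\zeta_l-\zeta_k)-2d_k|v_k|^2\operatorname{Re}\zeta_k+\sum_n\beta_{nk}\xi_n,\\
\tau_n\dot\xi_n&=(\partial_xh_n)\,\xi_n+g_n\rho_n,
\end{aligned}\tag{14}$$

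where

$$\begin{gathered}
\beta_{nk}=\eta_ke^{j\varphi}y_n'F_{nk}\frac{u_n}{v_k},\qquad g_n=-2|u_n|^2\partial_rh_n,\qquad \gamma_{nl}=\frac{F_{nl}v_l}{u_n},\\
\rho_n=\operatorname{Re}\Bigl(\sum_l\gamma_{nl}\zeta_l+\sum_iZ_{ni}y_i'\frac{u_i}{u_n}\xi_i\Bigr).
\end{gathered}\tag{15}$$

Note that $\sum_l\gamma_{nl}=1$. Both lemmas show that $u_n\ne0$ on $\mathcal D$. By (2), along trajectories in $\mathcal D$ we then have $x(t)\in\operatorname{int}X$ and $g_n>0$ for $t>0$.

**Lemma 1.** *Under Condition 1, (P1)–(P4) hold with the maximum norm and*

$$K=\{(\zeta,\xi):[\zeta]\le\kappa\,m(\zeta),\ \xi\ge0\},\qquad m(\zeta)=\min_k\operatorname{Re}\zeta_k .$$

*Proof.* The right derivative of a seminorm is sublinear in the velocity, so terms can be estimated separately. Applying a $1$-Lipschitz map of $\mathbb C$ to all entries does not increase $[\cdot]$. On bounded sets and for small $t>0$, the maps

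$$z\mapsto z-t|z|^2z,\qquad z\mapsto z-te^{2\operatorname{Re}z},\qquad z\mapsto z-t\operatorname{Re}z$$

are $1$-Lipschitz. Velocity terms of these three forms, with a nonnegative coefficient common to all nodes, can therefore be dropped from upper bounds.

*Boundedness and entry.* By (5), $\|v\|_\infty$ decreases at a uniform rate whenever $\|v\|_\infty\ge R_0$. Let $d_{\min}=\min_kd_k$ and $\tilde c_k=c_k-(d_k-d_{\min})|v_k|^2$. For $\|v\|_\infty\le R$, we have $\operatorname{diam}\tilde c\le\sigma$ and $\operatorname{Re}\tilde c_1\le a$. Write

$$\dot v=-Lv-d_{\min}|v|^2\circ v+\tilde c_1v+(\tilde c-\tilde c_1\mathbf 1)\circ v .$$

The last term has diameter at most $\sigma\|v\|_\infty+\sigma[v]$. Thus

$$D^+[v]\le(a-\mu+C\sigma)[v]+C\sigma\|v\|_\infty . \tag{16}$$

If $\|v\|_\infty\le(1+1/\delta)[v]$ at all late times, then (8) gives $[v]\to0$ and hence $v\to0$.

Otherwise, the reverse strict inequality holds at some time when $\|v\|_\infty\le R_0$. All entries lie in the disc of radius $[v]$ about an entry of largest modulus. On this disc, a branch of the logarithm has Lipschitz constant $1/(\|v\|_\infty-[v])$. Hence $[\vartheta]<\delta$. The same argument for $\dot v=A(\mathbf 1)v$ needs no amplitude bound and proves the eigenvector claim.

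*Invariance.* In complex angles,

$$\dot\vartheta=-L\vartheta-d_{\min}e^{2\operatorname{Re}\vartheta}+\tilde c+\mathcal E,\qquad \mathcal E_k=\sum_{l\neq k}A_{kl}\bigl(e^{\vartheta_l-\vartheta_k}-1-(\vartheta_l-\vartheta_k)\bigr).$$

Since $e^\delta-1-\delta\le\delta(e^\delta-1)/2$, we have $|\mathcal E_k|\le b_1\delta/2$ on $\mathcal D$. At $[\vartheta]=\delta$, inequality (8) gives

$$D^+[\vartheta]\le-\mu\delta+Cb_1\delta+C\sigma<0 .$$

Convexity is clear, and $\delta\le\chi<\pi/2$. This proves (P1).

*Effect of the loads.* Expand $u_n=\sum_lF_{nl}v_l$ in (15). By (6), $\beta_{nk}$ is nonzero and lies in $\Sigma_{\psi+\chi}$. Each ratio $\beta_{nk}/\beta_{nl}$ has modulus at most $H$ and argument in $[-\chi,\chi]$. Therefore

$$\operatorname{diam}\beta_n\le\bigl(H(1+\chi)-1\bigr)\min_k|\beta_{nk}| .$$

With $q(\zeta)=\kappa m(\zeta)-[\zeta]$, inequality (7) gives $q(\beta_n)>0$.

The numbers $F_{nl}v_l$, $l=1,\dots,N$, lie in a sector of opening $\chi$. Hence $u_n\ne0$ and $\gamma_{nl}\in\Sigma_\chi$. The real parts of the $\gamma_{nl}$ form a probability vector. Their imaginary parts sum to zero, and their absolute values sum to at most $\tan\chi$. Moreover,

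$$Z_{ni}y_i'\frac{u_i}{u_n}=\sum_l\gamma_{nl}\frac{Z_{ni}y_i'F_{il}}{F_{nl}}\in\Sigma_{\psi+\chi}.$$

Consequently, on $K$,

$$\rho_n\ge m-\tfrac12\tan\chi\,\operatorname{diam}\zeta\ge\bigl(1-\tfrac\kappa2\tan\chi\bigr)m\ge0 . \tag{17}$$

Integration along segments proves (P3).

*Cone invariance.* Put $\Delta=\sigma+2\delta a$. The numbers $d_k|v_k|^2$ lie in $[0,a]$ and differ by at most $\Delta$. After subtracting their minimum, their products with $\operatorname{Re}\zeta_k$ lie in $[0,\Delta(m+[\zeta])]$ on $K$. Thus (14) gives

$$\begin{aligned}
D^+[\zeta]&\le(-\mu+2Cb_1+2C\Delta)[\zeta]+2C\Delta m+\sum_n[\beta_n]\xi_n,\\
D^+m&\ge-(b_0+b_1)[\zeta]-2am+\sum_nm(\beta_n)\xi_n .
\end{aligned}$$

For the second inequality, evaluate (14) at a minimizing index. Replace each $A_{kl}v_l/v_k$ by the nonnegative real number closest to $A_{kl}$. The total error in these coefficients is at most $b_0+b_1$.

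Let $\Lambda=\mu-2Cb_1-2C\Delta-\kappa(b_0+b_1)$. Combining the two estimates yields

$$D^+q\ge-\Lambda q+\bigl(\kappa(\Lambda-2a)-2C\Delta\bigr)m+\sum_nq(\beta_n)\xi_n . \tag{18}$$

The coefficient of $m$ is positive by (9) and $\kappa\ge1$.

By (14), (17), and (18), neither $q$ nor any $\xi_n$ can reach zero from $\operatorname{int}K$ in finite time. By continuity, $K$ is invariant. A nonzero solution in $K$ has $m>0$ or some $\xi_n>0$ at each time. Then (18) gives $q>0$, and hence $m>0$, for $t>0$. Now (14) and (17) give $\xi_n>0$ for all $n$. This proves (P2).

The first part of (P4) is immediate. For $p\in\mathcal D_0$, the difference $\hat p-p$ has $m\ge\delta\ge[\zeta]$ and $\xi=x\ge0$, so it lies in $K$. ∎

**Lemma 2.** *There is a threshold $s_0$, independent of the admissible $\tau$, such that Condition 2 implies (P1)–(P4).*

*Proof.* All constants below are independent of $s$ and $\tau$, and $s$ is taken sufficiently large.

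The interior block of the rotated line Laplacian has positive definite real part, so it is invertible. Expanding the Schur complement gives

$$Y=sY_0+O(1),\qquad F=F_0+O(1/s),\qquad Z=O(1/s),$$

where $Y_0=Y_0^{\mathsf T}$, $Y_0\mathbf 1=0$, and $F_0\mathbf 1=\mathbf 1$. The form $\operatorname{Re}(e^{j\varphi}\zeta^{\mathsf H}Y_0\zeta)$ is the sum of $\operatorname{Re}(e^{j\varphi}y_e)$ times the squared moduli of the line voltages. It is therefore positive unless $\zeta$ is constant.

Define

$$w_k=\frac{\eta_k^{-1}}{\sum_l\eta_l^{-1}},\qquad \|v\|^2=\sum_kw_k|v_k|^2,\qquad [\zeta]=\|\zeta-(w^{\mathsf T}\zeta)\mathbf 1\|,\qquad m(\zeta)=\operatorname{Re}w^{\mathsf T}\zeta .$$

Then $A=-sL_0+O(1)$, where $L_0=\operatorname{diag}(\eta_k)e^{j\varphi}Y_0$. We have $L_0\mathbf 1=0$ and $w^{\mathsf T}L_0=0$. In the weighted inner product, $\operatorname{Re}\langle\zeta,L_0\zeta\rangle\ge\mu_0[\zeta]^2$ for some $\mu_0>0$.

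*The invariant sets.* Jensen's inequality gives

$$\tfrac12\tfrac d{dt}\|v\|^2\le\Gamma_0\|v\|^2-d_{\min}\|v\|^4 .$$

Fix $R_0^2>\Gamma_0/d_{\min}$ and $R=eR_0$. For $\|v\|\le R$, and also for the linear system $\dot v=A(\mathbf 1)v$,

$$D^+[v]\le-s\mu_0[v]+\Gamma_1\|v\| .$$

If $s\mu_0[v]\ge2\Gamma_1\|v\|$ at all late times, then $v\to0$. Otherwise, at some late time $v_k/(w^{\mathsf T}v)=1+O(1/s)$, and so $[\vartheta]\le\Gamma_2/s$.

For $[\vartheta]\le1$ and $\|v\|\le R$, expanding the exponentials gives

$$D^+[\vartheta]\le-s\mu_0[\vartheta]+\Gamma_3\bigl(s[\vartheta]^2+1\bigr).$$

Choose $\delta=\Gamma_4/s$ with $\Gamma_4>\max(\Gamma_2,2\Gamma_3/\mu_0)$. The right side is negative at $[\vartheta]=\delta$ for large $s$. Since $\sum_kw_ke^{2\operatorname{Re}\vartheta_k}$ is convex, (P1) follows.

*The cone.* On $\mathcal D$, both $v_l/v_k$ and $u_n/v_k$ equal $1+O(1/s)$. Hence $u_n\neq0$, and

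$$A_{kl}\frac{v_l}{v_k}=-s(L_0)_{kl}+O(1),\qquad \beta_n=O(1),\qquad w^{\mathsf T}\beta_n=\frac{e^{j\varphi}y_n'}{\sum_l\eta_l^{-1}}+O(1/s).$$

By (10), (14), and (15), there are $\beta_0>0$ and $\Gamma\ge1$ such that, for $m\ge0$ and $\xi\ge0$,

$$\begin{aligned}
D^+[\zeta]&\le-s\mu_0[\zeta]+\Gamma([\zeta]+m+\|\xi\|_1), & \dot m&\ge-\Gamma([\zeta]+m)+\beta_0\|\xi\|_1,\\
|\rho_n-m|&\le\Gamma([\zeta]+\|\xi\|_1/s), & |\operatorname{Re}\zeta_k-m|&\le\Gamma[\zeta].
\end{aligned}$$

Put $\kappa=1/(4\Gamma)$ and

$$K=\{(\zeta,\xi):[\zeta]\le\kappa m,\ \ 0\le\xi_n\le\Lambda m\ \text{ for all }n\},$$

where $\Lambda\ge1$ is chosen below, independently of $s$. For $s\ge4\Gamma M\Lambda$, every nonzero element of $K$ has $m>0$, $\operatorname{Re}\zeta_k>0$, and $m/2\le\rho_n\le2m$. This gives (P3).

There are three types of boundary face.

- If $\xi_n=0$, then $\tau_n\dot\xi_n\ge g_nm/2>0$ for $t>0$.
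- If $\xi_n=\Lambda m$, then
$$\frac{\dot m}m\ge\beta_0\Lambda-2\Gamma,\qquad \frac{\dot\xi_n}{\xi_n}\le\frac{\partial_xh_n+2g_n/\Lambda}{\tau_n}.$$
The arguments of $h_n$ range over a fixed compact set. If $\partial_xh_n<0$, the last quotient is negative for large $\Lambda$, whatever $\tau_n$ is. If $\tau_n\ge\tau_0$, it is bounded above independently of $\Lambda\geq1$. Fix $\Lambda$ so large that $\dot\xi_n/\xi_n<\dot m/m$ in both cases.
- If $[\zeta]=\kappa m$, then for large $s$,
$$\tfrac d{dt}[\zeta]\le\bigl(-s\mu_0\kappa+\Gamma(2+M\Lambda)\bigr)m<-2\kappa\Gamma m\le\kappa\dot m .$$

Thus, for $t>0$, the velocity points strictly inward at every nonzero boundary point, and the active constraints are smooth there. Interior solutions cannot reach the boundary, so $K$ is invariant by continuity. A nonzero solution cannot lie on the boundary at a positive time, since it would have been outside $K$ just before. This proves (P2).

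The first part of (P4) is immediate. For $p\in\mathcal D_0$, Jensen's inequality shows that $\hat p-p$ has $m\ge\ln(R/R_0)=1$. It also has $[\zeta]\le\delta\le\kappa$ for large $s$, and $0\le\xi_n\le1\le\Lambda$. Hence it lies in $K$. ∎
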